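\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Sw}{\mathcal{S}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\tbZ}{\widetilde{\bm{Z}}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bloss}{\bm{\ell}}
\newcommand{\hloss}{\widehat{\ell}}
\newcommand{\hbl}{\widehat{\bm{\ell}}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hbL}{\widehat{\bm{L}}}
\newcommand{\fpltrix}{\textsc{FPL-TrIX}}
\DeclareMathOperator*{\argmin}{arg\,min}

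\title{A short proof of first-order regret bounds\\ for combinatorial semi-bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Neu15} showed that Follow-the-Perturbed-Leader with truncated perturbations and implicit
exploration has expected regret of order $\sqrt{L_T^*}$ in combinatorial semi-bandits, without
knowing the loss $L_T^*$ of the best action in advance. We give a short, self-contained proof of
this theorem for the same algorithm and the same tuning. A single comparison of two densities
replaces the total-variation, stability and second-moment lemmas of the original analysis. The
resulting constants are slightly smaller, and the additive term of the first-order bound no longer
depends on the number of rounds.
\end{abstract}

\noindent\textbf{Keywords:} online combinatorial optimization, semi-bandit feedback, follow the
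perturbed leader, first-order bounds

\section{Introduction}
Suppose that a router sends each packet along a path of its choice, and learns only the delays of
the links on that path. If some path is nearly free of delay, the router should pay little for
having to discover it, however long the system runs. First-order regret bounds make this precise.

The general model is \emph{online combinatorial optimization with semi-bandit feedback}
\citep{ABL14}. We are given integers $1\le m\le d$ and a nonempty set $\Sw\subseteq\{0,1\}^d$ of
actions, each with at most $m$ nonzero entries. An oblivious environment fixes loss vectors
$\bloss_1,\dots,\bloss_T\in[0,1]^d$. In round $t$ the learner draws an action $\bV_t\in\Sw$, pays
$\bV_t^\top\bloss_t$, and sees those $\ell_{t,i}$ for which $V_{t,i}=1$. We write
$\F_t=\sigma(\bV_1,\dots,\bV_t)$ for the history and define the \emph{regret} by
\[
 R_T=\sum_{t=1}^T\bV_t^\top\bloss_t-L_T^*,
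 \qquad\text{where}\qquad
 L_T^*=\min_{\bv\in\Sw}\sum_{t=1}^T\bv^\top\bloss_t .
\]
Throughout, $\bv_*$ is an action attaining this minimum, and $D=\log(d/m)+1$.

The minimax regret is of order $\sqrt{mdT}$ \citep{ABL14}. For multi-armed bandits, bounds in which
$L_T^*$ takes the place of $T$ go back to \citet{Sto05} and \citet{AAGO06}. The first such bound for
general $\Sw$ is due to \citet{Neu15}, who introduced a variant of Follow-the-Perturbed-Leader (FPL;
\citealp{Han57,KV05}) called \fpltrix. His main theorem says that, with an adaptive tuning, this
algorithm satisfies both
\begin{equation}\label{eq:neu}
 \EE{R_T}\le 13m\sqrt{dDL_T^*}+\OO\bigl(m^2d\log(dT)\bigr)
 \quad\text{and}\quad
 \EE{R_T}\le 13m\sqrt{dDT}+9.49m .
\end{equation}
The proof uses two auxiliary forecasters and seven lemmas, one of which is imported from
\citet{NB13}.

Several other routes to first-order bounds have been found since. The best known is log-barrier
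regularization \citep{FLLST16,WL18,PL19}. For semi-bandits it gives a better dependence on $m$, but
it puts a factor $\sqrt{\log T}$ in the leading term and requires convex rather than linear
optimization. \citet{LST18} obtain high-probability bounds, and their sharpest result for
semi-bandits builds on Neu's analysis. \citet{BS20} improve the dependence on $m$ through a Bayesian
analysis and minimax duality; their horizon-free bound needs a known upper bound on $L_T^*$. None of
these results implies~\eqref{eq:neu}, and we know of no proof of~\eqref{eq:neu} other than the
original one.

In this paper we prove~\eqref{eq:neu} from scratch, using one auxiliary forecaster and two lemmas of
a few lines each. Theorem~\ref{thm:main} is in fact a little stronger than~\eqref{eq:neu}, since its
additive term does not involve $T$. We also recover Neu's pathwise bound under fewer assumptions
(Theorem~\ref{thm:key}), and his bound for fixed parameters (Corollary~\ref{cor:fixed}).

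The algorithm, its tuning, and the plan of combining a pathwise bound with the closeness of the loss
estimates are all Neu's; the closeness idea originates with \citet{AAGO06}. Shifting an exponential
density to compare FPL with a forecaster that sees one step ahead is the device of \citet{KV05}. It
was adapted to varying learning rates by \citet{HP05} and to partial feedback by \citet{Pol05} and
\citet{NB13}, and \citet{AJLMT19} study such multiplicative stability as a general source of
first-order bounds. Our contribution is the observation that the same shift absorbs the truncation,
so that it can be applied directly to the learner.

\section{From two comparisons to one: Truncation as conditioning}\label{sec:idea}
An analysis of FPL compares the learner with a \emph{look-ahead} forecaster, which knows the current
loss estimate and therefore has small regret. In \fpltrix{} the perturbations are truncated at a
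level that changes from round to round, while the look-ahead forecaster is easiest to analyze with a
single untruncated perturbation. \citet{Neu15} bridges this gap in two steps. He first passes from
the learner to untruncated FPL by a two-sided total-variation bound. He then passes from untruncated
FPL to the look-ahead forecaster by the stability lemma of \citet{NB13}, whose proof uses a separate
shift for each action and a monotonicity argument. This leaves a second-moment term. Controlling it
takes a further lemma, because the probabilities of the intermediate forecaster are not the ones
that appear in the importance weights.

The intermediate forecaster is not needed. By memorylessness, if $\tbZ$ has independent standard
exponential components and $\bm a\ge0$, then
\begin{center}
\emph{conditioned on lying in $[0,B]^d$, the vector $\tbZ-\bm a$ is exactly a truncated exponential
vector.}
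\end{center}
Looking one step ahead amounts to such a shift. Hence there is an event, of probability
$e^{-\|\bm a\|_1}(1-e^{-B})^d$, given which the look-ahead forecaster has the same distribution as
the learner. Since losses are nonnegative, the complement of this event can be discarded. The
resulting inequality involves the learner's own probabilities, which cancel the importance weights
at once.

\section{The algorithm: Neu's \fpltrix}\label{sec:alg}
The algorithm has parameters $\eta_t>0$, $\gamma_t>0$ and $B_t\ge0$, which may depend on the history
$\F_{t-1}$. We put $\beta_t=e^{-B_t}$. The perturbation in round $t$ consists of $d$ independent
standard exponential variables truncated at $B_t$, so its density is
\[
 f_t(\bz)=(1-\beta_t)^{-d}\,e^{-\|\bz\|_1}\qquad\text{for }\bz\in[0,B_t]^d .
\]
If $B_t=0$, the perturbation is zero. The leader under a perturbation $\bz\in\mathbb{R}^d$ is
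\[
 \pi_t(\bz)=\argmin_{\bv\in\Sw}\ \bv^\top\bigl(\eta_t\hbL_{t-1}-\bz\bigr),
\]
with ties broken by a fixed ordering of $\Sw$. Here $\hbL_{t-1}$ is the sum of the past loss
estimates, which use the implicit exploration of \citet{KNVM14}. Algorithm~\ref{alg} gives the
details.

\begin{algorithm}[h]
Start from $\hbL_0=0$. In round $t=1,\dots,T$:
\begin{enumerate}
 \item Draw a fresh perturbation $\bZ_t\sim f_t$ and play $\bV_t=\pi_t(\bZ_t)$.
 \item With $\bq_t=\EE{\bV_t\mid\F_{t-1}}$, set
 $\displaystyle\hloss_{t,i}=\frac{\ell_{t,i}V_{t,i}}{q_{t,i}+\gamma_t}$ for each $i$, and
 $\hbL_t=\hbL_{t-1}+\hbl_t$.
\end{enumerate}
\caption{\fpltrix{} \citep{Neu15}}\label{alg}
\end{algorithm}

We write $s_t=\sum_{i=1}^d\hloss_{t,i}$. The estimates are nonnegative and satisfy
$\mathbb{E}[\hloss_{t,i}\mid\F_{t-1}]\le\ell_{t,i}$, so
\begin{equation}\label{eq:optimism}
 \mathbb{E}\bigl[\bv_*^\top\hbL_T\bigr]\le L_T^*\qquad\text{and}\qquad\EE{s_t}\le d .
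\end{equation}

\subsection{Two properties of \fpltrix}
Let $\tbZ$ be a vector of $d$ independent standard exponential variables, independent of the game.
We write $\tE$ for expectation over $\tbZ$ alone, with the whole run of the algorithm held fixed.
The look-ahead forecaster is
\begin{equation}\label{eq:ahead}
 \bW_t=\argmin_{\bv\in\Sw}\ \bv^\top\bigl(\eta_t\hbL_t-\tbZ\bigr)
 =\pi_t\bigl(\tbZ-\eta_t\hbl_t\bigr).
\end{equation}
The first property is the comparison described in Section~\ref{sec:idea}.

\begin{lemma}\label{lem:dom}
In every round, $\tE[\bW_t]\ge(1-\eta_ts_t-\beta_td)\,\bq_t$ holds componentwise.
\end{lemma}
\begin{proof}
If $B_t=0$, the right-hand side is nonpositive, so assume $B_t>0$. Since $\hbl_t\ge0$, the density
of $\tbZ-\eta_t\hbl_t$ at a point $\bz\in[0,B_t]^d$ is
$e^{-\eta_ts_t-\|\bz\|_1}=e^{-\eta_ts_t}(1-\beta_t)^df_t(\bz)$. Since $\pi_t\ge0$, integrating over
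this box only gives
\[
 \tE[\bW_t]\ \ge\ e^{-\eta_ts_t}(1-\beta_t)^d\int_{[0,B_t]^d}\pi_t(\bz)f_t(\bz)\,d\bz
 \ =\ e^{-\eta_ts_t}(1-\beta_t)^d\,\bq_t .
\]
Finally, $e^{-\eta_ts_t}(1-\beta_t)^d\ge e^{-\eta_ts_t}(1-\beta_td)\ge1-\eta_ts_t-\beta_td$.
\end{proof}

The second property is Neu's observation that a component is not played while its estimated loss is
too large. We apply it to the action that was actually played, which shortens the argument.

\begin{lemma}\label{lem:close}
If $(\eta_t)$, $(\gamma_t)$ and $(\beta_t)$ are nonincreasing, then for all $i$ and all
$\bv\in\Sw$,
\[
 \hL_{T,i}\le\bv^\top\hbL_T+\frac{mB_T}{\eta_T}+\frac1{\gamma_T}.
\]
\end{lemma}
\begin{proof}
Let $\tau\le T$ be the last round with $V_{\tau,i}=1$; if there is none, then $\hL_{T,i}=0$. Since
$\bV_\tau$ is the leader under $\bZ_\tau\in[0,B_\tau]^d$,
\[
 \hL_{\tau-1,i}\le\bV_\tau^\top\hbL_{\tau-1}
 \le\bv^\top\hbL_{\tau-1}+\frac{(\bV_\tau-\bv)^\top\bZ_\tau}{\eta_\tau}
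 \le\bv^\top\hbL_T+\frac{mB_T}{\eta_T}.
\]
It remains to note that $\hL_{T,i}-\hL_{\tau-1,i}=\hloss_{\tau,i}\le1/\gamma_T$.
\end{proof}

\section{Regret bounds}\label{sec:main}
The regret bounds rest on the following pathwise inequality, which we prove in
Section~\ref{sec:proof}. \citet{Neu15} obtains it under the further assumptions that $(\gamma_t)$
and $(\beta_t)$ are nonincreasing and that $\beta_td\le\gamma_t$.

\begin{theorem}\label{thm:key}
If $(\eta_t)$ is nonincreasing, then on every run of \fpltrix{} and for every $\bv\in\Sw$,
\[
 \sum_{t=1}^T\bV_t^\top\bloss_t\le\bv^\top\hbL_T+\frac{mD}{\eta_T}
 +\sum_{t=1}^T(\eta_tm+\beta_td+\gamma_t)\,s_t .
\]
\end{theorem}

Constant parameters already give a first-order bound when $L_T^*$ is known. This case is not needed
for the main theorem.

\begin{corollary}\label{cor:fixed}
With constant parameters $\eta\in(0,1]$, $\gamma=\eta m$ and $B=\log\frac{d}{\eta m}$,
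\[
 \EE{R_T}\le\frac{mD}{\eta}+3\eta mdL_T^*+3m^2dB+3d .
\]
For $\eta=\min\bigl\{1,\sqrt{D/(3dL_T^*)}\bigr\}$, the first two terms add up to at most
$2m\sqrt{3dDL_T^*}+mD$.
\end{corollary}
\begin{proof}
The last sum in Theorem~\ref{thm:key} equals $3\eta m\sum_i\hL_{T,i}$. Bound it by
Lemma~\ref{lem:close}, set $\bv=\bv_*$, and take expectations using~\eqref{eq:optimism}. The second
claim follows by substitution.
\end{proof}

We now turn to Neu's adaptive tuning, which depends on neither $L_T^*$ nor $T$:
\begin{equation}\label{eq:tuning}
 \eta_t=\sqrt{\frac{D}{1/D+\sum_{k<t}s_k}},\qquad
 \gamma_t=m\eta_t,\qquad
 \beta_t=\frac{m\eta_t}{d}.
\end{equation}
All three sequences are nonincreasing, and $B_t\ge0$ because $\beta_1=mD/d\le1$.

\begin{theorem}\label{thm:main}
With the tuning~\eqref{eq:tuning}, \fpltrix{} satisfies both
\[
 \EE{R_T}\le12.4\,m\sqrt{1+dDL_T^*}+12.4\,m^2d\log(3md^2)
\]
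and
\[
 \EE{R_T}\le8.25\,m\sqrt{1+dDT}.
\]
\end{theorem}
Since $\sqrt{1+x}\le1+\sqrt x$ and $m\le d$, these imply the two bounds in~\eqref{eq:neu}.

\begin{proof}
Let $X_t=\sqrt{1+D\sum_{k\le t}s_k}$, so that $X_t\ge X_0=1$ and $\eta_t=D/X_{t-1}$. From
$s_t\le m/\gamma_t=X_{t-1}/D$ we get $X_t^2\le X_{t-1}^2+X_{t-1}\le2X_{t-1}^2$. Hence
\[
 \eta_ts_t=\frac{X_t^2-X_{t-1}^2}{X_{t-1}}\le(1+\sqrt2)(X_t-X_{t-1}),
\]
which telescopes, as is usual for self-confident learning rates \citep{ACG02}. Write $X=X_T$. In
Theorem~\ref{thm:key} we have $mD/\eta_T\le mX$, and the last sum is
$3m\sum_t\eta_ts_t\le3(1+\sqrt2)mX$. Taking $\bv=\bv_*$ and using~\eqref{eq:optimism} and
$4+3\sqrt2<8.25$, we obtain
\begin{equation}\label{eq:RX}
 \EE{R_T}\le8.25\,m\,\EE{X}.
\end{equation}
The second bound follows, since $\EE{X}\le\sqrt{1+dDT}$ by Jensen's inequality
and~\eqref{eq:optimism}.

For the first bound, let $A=\sqrt{1+dD\,\bv_*^\top\hbL_T}$. Lemma~\ref{lem:close} and the
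inequalities $1/\gamma_T\le m/\eta_T\le mX/D$ give
\[
 X^2=1+D\sum_{i=1}^d\hL_{T,i}\le A^2+md(1+B_T)X .
\]
Therefore
\begin{equation}\label{eq:XA}
 X\le A+md(1+B_T):
\end{equation}
this is trivial if $X\le A$, and otherwise it follows on dividing by $X$. Now
$B_T=\log\frac{d}{m\eta_T}\le\log(dX)$, so the inequality $1+\log y\le y$ at $y=X/(3md)$ yields
\[
 md(1+B_T)\le\frac X3+md\log(3md^2).
\]
Thus $X\le\frac32\bigl(A+md\log(3md^2)\bigr)$. By Jensen's inequality and~\eqref{eq:optimism},
$\EE{A}\le\sqrt{1+dDL_T^*}$. Substituting into~\eqref{eq:RX} completes the proof, as
$\frac32\cdot8.25<12.4$.
\end{proof}

\section{The proof of Theorem~\ref{thm:key}}\label{sec:proof}
Fix a run of the algorithm. Summing the identities
$\ell_{t,i}V_{t,i}=(q_{t,i}+\gamma_t)\hloss_{t,i}$ over $i$ gives
\[
 \bV_t^\top\bloss_t=\bq_t^\top\hbl_t+\gamma_ts_t .
\]
In particular $\bq_t^\top\hbl_t\le m$. Also $\bq_t^\top\hbl_t\le s_t$, because $q_{t,i}\le1$. Taking
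the inner product of Lemma~\ref{lem:dom} with $\hbl_t\ge0$, we find
\[
 \bq_t^\top\hbl_t-\tE\bigl[\bW_t^\top\hbl_t\bigr]
 \le\eta_ts_t\,\bq_t^\top\hbl_t+\beta_td\,\bq_t^\top\hbl_t
 \le(\eta_tm+\beta_td)\,s_t .
\]
By the last two displays, it suffices to show that
\begin{equation}\label{eq:btl}
 \sum_{t=1}^T\tE\bigl[\bW_t^\top\hbl_t\bigr]\le\bv^\top\hbL_T+\frac{mD}{\eta_T}.
\end{equation}

This is the standard be-the-leader argument \citep{KV05,HP05}. Let $\mu_0=0$, $\mu_t=1/\eta_t$ and
$\Phi_t=\min_{\bu\in\Sw}\bu^\top(\hbL_t-\mu_t\tbZ)$. By~\eqref{eq:ahead}, the action $\bW_t$ attains
the minimum defining $\Phi_t$. It is also a candidate in the minimum defining $\Phi_{t-1}$, so
\begin{equation}\label{eq:step}
 \bW_t^\top\hbl_t\le\Phi_t-\Phi_{t-1}+(\mu_t-\mu_{t-1})\,\bW_t^\top\tbZ .
\end{equation}
For the last term we use the familiar thresholding bound for maxima. With $c=\log(d/m)\ge0$, and
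since $\bW_t$ has at most $m$ nonzero entries,
\begin{equation}\label{eq:max}
 \tE\bigl[\bW_t^\top\tbZ\bigr]
 \le mc+\sum_{i=1}^d\tE\bigl[\max\{\widetilde Z_i-c,0\}\bigr]
 =mc+de^{-c}=mD .
\end{equation}
Now sum~\eqref{eq:step} over $t$ and apply $\tE$. Since $\Phi_0=0$, $\Phi_T\le\bv^\top\hbL_T$ and
$\mu_t\ge\mu_{t-1}$, we obtain~\eqref{eq:btl}. \qed

\section{Discussion}
We close with two remarks on the reach of the argument.

\paragraph{Untruncated perturbations.}
\citet{Neu15} sketches why the truncation can be dropped at the cost of a term logarithmic in $T$.
The proof above gives this directly. Keep $\eta_t$ and $\gamma_t$ as in~\eqref{eq:tuning}, but take
$B_t=\infty$ and $\beta_t=0$. Lemma~\ref{lem:dom}, Theorem~\ref{thm:key} and~\eqref{eq:RX} remain
valid. Lemma~\ref{lem:close} and~\eqref{eq:XA} hold with $B_T$ replaced by the largest of the $dT$
variables $Z_{t,i}$. The mean of this maximum is at most $1+\log(dT)$, by the argument
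of~\eqref{eq:max}. Hence
\[
 \EE{R_T}\le8.25\,m\sqrt{1+dDL_T^*}+8.25\,m^2d\,\bigl(2+\log(dT)\bigr).
\]
In this analysis, then, the role of the truncation is to make the bound independent of the horizon.

\paragraph{Scope.}
Like the theorems of \citet{Neu15}, ours are stated for the exact probabilities $q_{t,i}$; we have
not analyzed the variant that estimates them by geometric resampling \citep{NB13}.
Theorem~\ref{thm:key} and both lemmas hold on every run, whatever the environment does.
Obliviousness is used only in~\eqref{eq:optimism}, where $\bv_*$ must not depend on the learner's
actions.

\end{document}
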